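# On the length and the inexact tracing of regularization paths of affine complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adding $\varepsilon x$ to the operator of a solvable monotone mixed complementarity problem (MCP) defines a path that ends at the minimum norm solution $x_*$. For affine problems in $n$ variables, it is shown that the worst-case length of this path is $2^{\Theta(n)}\|x_*\|$. In fact, there are linear complementarity problems, with symmetric positive definite matrix and $\|x_*\|\le 3$, for which two coordinates of the path come within $2^{-\Omega(n)}$ of every point of a fixed triangle. If the path is replaced by inexact solutions in the sense of Andreani, Martínez and Svaiter, with error at most $K\varepsilon$, then $\lceil\|x_*\|^2/K^2\rceil$ line segments suffice for every monotone affine MCP with $x_*\neq0$. This number is exactly optimal in the worst case, even if polynomials in $\varepsilon$ of any degree fixed in advance are allowed. When $\|x_*\|^2/K^2$ is an integer, it is attained in dimension logarithmic in that integer. The examples are very ill-conditioned.

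**Keywords.** Complementarity, Tikhonov regularization, homotopy, inexact solutions, lower bounds, extended formulations.

**AMS:** 90C33, 90C31, 65H20

## 1 Introduction

Homotopy methods reach the solution of a difficult problem by following the solutions of a family of easier ones. See [16]. For monotone complementarity problems, a natural family is given by Tikhonov regularization. Andreani, Martínez and Svaiter [2] proved that this family leads to a solution even when its members are solved inexactly, and they left the tracing of the resulting path as a subject for research. Here we establish limits on how economical such a tracing can be.

Let $\Omega=\{x\in\mathbb R^n \mid \ell\le x\le u\}$, where $-\infty\le\ell_i<u_i\le\infty$. The MCP asks for $x\in\Omega$ such that

$$\langle F(x),y-x\rangle\ge0\quad\text{for all } y\in\Omega. \tag{1}$$

Throughout, $F(x)=Mx+q$, where $M$ is positive semidefinite but not necessarily symmetric. When $\Omega=\mathbb R^n_+$, (1) is a linear complementarity problem (LCP). We assume that (1) is solvable, denote by $x_*$ its solution of least Euclidean norm, and suppose that $R=\|x_*\|>0$. For $\varepsilon>0$, the MCP with operator $F_\varepsilon(x)=F(x)+\varepsilon x$ has a unique solution $x(\varepsilon)$. We put $x(0)=x_*$ and call $x(\varepsilon)$, $0\le\varepsilon\le1$, the *path*. The endpoint $1$ is only a normalization, since $F$ can be rescaled.

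A pair $v,w\in\mathbb R^n_+$ is *admissible* if $v_i=0$ when $\ell_i=-\infty$ and $w_i=0$ when $u_i=\infty$. For such a pair and $x\in\Omega$, put

$$\delta=F_\varepsilon(x)-v+w,\qquad \gamma(x,v,w)=\sum_{\ell_i>-\infty}(x_i-\ell_i)v_i+\sum_{u_i<\infty}(u_i-x_i)w_i.$$

The error measure of [2] is

$$\theta=\sqrt{\|\delta\|^2+2\varepsilon\,\gamma(x,v,w)}. \tag{2}$$

We say that $x\in\Omega$ is a *$K$-solution at $\varepsilon$* if, for some admissible pair,

$$\theta\le K\varepsilon. \tag{3}$$

By [2, Theorem 3], $K$-solutions remain bounded as $\varepsilon\to0$ and accumulate only at solutions of (1), and they converge to $x_*$ if $\theta/\varepsilon\to0$. In particular, $x(\varepsilon)\to x_*$.

A *$K$-tracing* is a map $p:(0,1]\to\Omega$ such that $p(\varepsilon)$ is a $K$-solution at $\varepsilon$ for every $\varepsilon$. It need not be continuous, and its *length* is its total variation. It has *$S$ pieces of degree $d$* if $(0,1]$ is a union of $S$ intervals on each of which $p$ is a polynomial in $\varepsilon$ of degree at most $d$. The path itself is a $0$-tracing.

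For nonlinear convex minimization the path may have infinite length, as shown by Torralba [15] and, for smooth functions, by Bolte and Pauwels [5]. In the affine case the length is finite, and the question is how it depends on $n$. If $M$ is symmetric and there are no bounds, it is at most $\sqrt n\,R$, because each coordinate in an eigenbasis is monotone. Paths with exponentially many breakpoints are known for parametric linear programming [11], support vector machines [7] and the Lasso [10]. However, many breakpoints do not make a path long. By (9) below, exponential length requires the path to keep moving over exponentially many orders of magnitude of $\varepsilon$.

Let $L_n$ be the supremum of the length of the path, divided by $R$, over all the problems (1) in $n$ variables. We will prove that, for $n\ge20$,

$$\frac{1}{18}\,2^{n/28}\le L_n\le 2n^{3/2}\,3^{n/2}. \tag{4}$$

The lower bound comes from LCP's with symmetric positive definite matrices, that is, from nonnegative ridge regression. Two coordinates of their paths imitate Pólya's triangle-filling curve [13] to exponentially fine resolution.

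We will also prove that the worst-case number of pieces needed by a $K$-tracing is exactly $\lceil R^2/K^2\rceil$, for every fixed degree $d\ge1$. Bounds for approximate paths of parametric minimization problems, under other error criteria, can be found in [8, 10, 12]. Those bounds depend on the range of the parameter, whereas ours depends only on $R/K$. The situation also differs from that of the logarithmic barrier, for which exponentially many segments may be needed to stay in a wide neighborhood of the central path [1].

Section 2 contains the upper bounds. In Section 3 we show how to lead the path of an LCP with $O(k)$ variables close to $2^k$ recursively prescribed points. This construction gives the long paths in Section 4 and the lower bound on the number of pieces in Section 5. Section 6 discusses the scope of the results.

## 2 Upper bounds

For $x,y\in\Omega$ and an admissible pair,

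$$\langle v-w,x-y\rangle=\gamma(x,v,w)-\gamma(y,v,w)\le\gamma(x,v,w). \tag{5}$$

Let $e=x-x(\varepsilon)$. Strong monotonicity of $F_\varepsilon$ and (5) give

$$\varepsilon\|e\|^2\le\langle F_\varepsilon(x),e\rangle\le\frac{\|\delta\|^2}{2\varepsilon}+\frac\varepsilon2\|e\|^2+\gamma(x,v,w).$$

Hence every $K$-solution at $\varepsilon$ satisfies

$$\|x-x(\varepsilon)\|\le K. \tag{6}$$

Now take $\varepsilon_0>\varepsilon_1\ge0$. For $i=0,1$, let $x^i=x(\varepsilon_i)$, and let $v^i,w^i$ be admissible, with $v^i-w^i=F_{\varepsilon_i}(x^i)$ and $\gamma(x^i,v^i,w^i)=0$. Define $h=x^1-x^0$, $D=\|x^1\|^2-\|x^0\|^2$ and

$$g=\gamma(x^1,v^0,w^0)+\gamma(x^0,v^1,w^1)=\langle h,F_{\varepsilon_0}(x^0)-F_{\varepsilon_1}(x^1)\rangle, \tag{7}$$

where the second equality comes from (5). By monotonicity,

$$0\le 2g\le2\langle h,\varepsilon_0x^0-\varepsilon_1x^1\rangle=(\varepsilon_0-\varepsilon_1)D-(\varepsilon_0+\varepsilon_1)\|h\|^2. \tag{8}$$

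The nonnegativity of the last expression is a known property of Tikhonov paths; see, for instance, [14, Lemma 2.2]. It implies that $\|h\|^2\le D$, that $\|x(\varepsilon)\|$ is nonincreasing, and that the path is continuous for $\varepsilon>0$. It also gives $\|h\|^2\le\frac12D\ln(\varepsilon_0/\varepsilon_1)$. Summing over a partition and using the Cauchy–Schwarz inequality, we obtain

$$\text{length of the path over }[\varepsilon,1]\ \le\ R\sqrt{\tfrac12\ln(1/\varepsilon)}. \tag{9}$$

Consider, for $0<\lambda\le1$, the interpolated point

$$(\varepsilon,x,v,w)=\lambda(\varepsilon_0,x^0,v^0,w^0)+(1-\lambda)(\varepsilon_1,x^1,v^1,w^1),$$

and put $\mu=\lambda(1-\lambda)(\varepsilon_0-\varepsilon_1)/\varepsilon\in[0,1]$. Since $F$ is affine,

$$\delta=\varepsilon x-\lambda\varepsilon_0x^0-(1-\lambda)\varepsilon_1x^1=\varepsilon\mu h.$$

Since $\gamma$ is affine in $x$ and linear in $(v,w)$, we have $\gamma(x,v,w)=\lambda(1-\lambda)g$. Therefore,

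$$\frac{\theta^2}{\varepsilon^2}=\mu^2\|h\|^2+\frac{2\mu g}{\varepsilon_0-\varepsilon_1}. \tag{10}$$

**Theorem 1.** *For every $K>0$, a solvable monotone affine MCP with $R>0$ has a continuous $K$-tracing with at most $\lceil R^2/K^2\rceil$ pieces of degree $1$ and length at most $R\sqrt{\lceil R^2/K^2\rceil}$.*

*Proof.* By (8), $2g/(\varepsilon_0-\varepsilon_1)\le D-\|h\|^2$. So, by (10),

$$\theta^2/\varepsilon^2\le\mu^2\|h\|^2+\mu(D-\|h\|^2)\le D.$$

The function $\|x(\varepsilon)\|^2$ is continuous and monotone on $[0,1]$, with values in $[0,R^2]$. Thus $[0,1]$ can be divided into at most $\lceil R^2/K^2\rceil$ intervals on each of which $D\le K^2$. Interpolate linearly on each of them. The squared lengths of the segments add up to at most $R^2$, and the Cauchy–Schwarz inequality bounds the total length. □

**Theorem 2.** *Let $\nu=4n^23^n$. The path of a solvable monotone affine MCP in $n$ variables has length at most $\sqrt{n\nu}\,R$. Moreover, for every $K>0$ there is a $K$-tracing with at most $\nu+\sqrt{n\nu}\,R/K$ pieces of degree $1$. For an LCP one may take $\nu=4n^22^n$.*

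*Proof.* A *pattern* assigns to each index $i$ one of the equations $x_i=\ell_i$, $x_i=u_i$ or $[F_\varepsilon(x)]_i=0$, using only finite bounds. There are at most $3^n$ patterns, and $2^n$ for an LCP.

Fix a pattern and let $J$ be the set of indices of the third kind. For $\varepsilon>0$ we have $\det(M_{JJ}+\varepsilon I)>0$, so the equations have a unique solution. Its coordinates are polynomials of degree at most $|J|$ divided by this determinant. It equals $x(\varepsilon)$ exactly when the bounds hold for $i\in J$ and $[F_\varepsilon(x)]_i$ has the right sign for $i\notin J$. These conditions amount to at most $2n$ polynomial inequalities of degree at most $n$. The derivatives of the $n$ coordinates have numerators of degree at most $2n-1$. Discarding the polynomials that vanish identically, we get at most $4n^2-n$ roots per pattern.

All these roots divide $[0,1]$ into at most $\nu$ intervals. On each of them, one pattern is valid throughout and all the coordinates of $x(\varepsilon)$ are monotone. So the length over such an interval is at most $\|h\|_1\le\sqrt n\|h\|$, where $h$ is the increment of the path. Since $\sum\|h\|^2\le R^2$, the first assertion follows.

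Subdivide these intervals so that the path has length at most $K$ over each part. This needs at most $\nu+\sqrt{n\nu}\,R/K$ parts. The two ends of a part satisfy the equations of a common pattern, so $g=0$ by (7). By (10), linear interpolation gives $\theta/\varepsilon\le\|h\|\le K$. □

## 3 Paths through prescribed points

Let $k\ge1$ and $N=2^k$. Take $a_0\in\mathbb R^m$ and affine maps $T_0,\dots,T_{k-1}$ of $\mathbb R^m$. For $j=\sum_{s<k}j_s2^s$ with $j_s\in\{0,1\}$, define

$$U_j=T_{k-1}^{j_{k-1}}\circ\cdots\circ T_0^{j_0},\qquad a_j=U_ja_0. \tag{11}$$

If $J<N$ is a multiple of $2^s$ and $j<2^s$, then $U_{J+j}=U_JU_j$. In particular, $a_{2^s+j}=T_sa_j$. We call $a_0,\dots,a_{N-1}$ a *doubling sequence*.

We say that the sequence is *separated* if some $m$-dimensional simplex $\Delta$ contains all the $a_j$ and satisfies

$$\langle a_i,U_Jy-a_i\rangle>0\quad\text{for all } y\in\Delta, \tag{12}$$

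whenever $0\le s<k$, $J<N$ is an odd multiple of $2^s$, and $J-2^s\le i<J$.

The next theorem adds a cost coordinate to a separated sequence, in such a way that each of its points is optimal over one small polyhedron at its own price. The proof starts from the disjunctive description of the convex hull of two polytopes [3]. Used recursively, that description would double in size at each step. We avoid this by imposing the previous constraints only once, on a weighted sum of the two parts. The reuse of one description at each doubling is in the spirit of [4], where reflections are used, and widely separated scales play a similar role in [1].

**Theorem 3.** *Let $a_0,\dots,a_{N-1}$ be a separated doubling sequence in $\mathbb R^m$, let $\Lambda\ge2$ and put $n'=1+2(m+2)k$. There exist a polyhedron $P\subset\mathbb R^m\times\mathbb R$, which is a linear image of a set $\{\lambda\in\mathbb R^{n'}_+\mid E\lambda=f\}$, and numbers*

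$$1>c_0>\dots>c_{N-1}=0,\qquad t_0=1,\quad t_{j+1}\ge\Lambda t_j,$$

*such that, for every $j$, $(a_j,c_j)\in P$ and*

$$\langle a_j,y-a_j\rangle+t_j(c-c_j)\ge0\quad\text{for all }(y,c)\in P. \tag{13}$$

*Proof.* The inequalities (12) are strict and finite in number. So we may enlarge $\Delta$ slightly and assume that the $a_j$ are interior to it. Let $\eta>0$ be a lower bound for all the left-hand sides of (12). Let $\Sigma$ be the simplex with base $\Delta\times\{0\}$ and apex above $a_0$, so high that $\Sigma$ contains $\{a_j\}\times[0,1]$ for all $j$. Note that $\Sigma\subset\Delta\times\mathbb R_+$.

Identify $(y,c)$ with $(1,y,c)\in\mathbb R^{m+2}$. Affine maps and affine functions of $(y,c)$ then extend uniquely to linear ones. Let $\widehat\Sigma$ be the cone generated by the $m+2$ vertices of $\Sigma$. An inequality between affine functions on $\Sigma$ extends to $\widehat\Sigma$.

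For $s=0,\dots,k$ we construct a cone $C_s\subset\mathbb R^{m+2}$ and numbers $c_j,t_j$ ($0\le j<2^s$), depending on $s$, with the following properties.

(a) $C_s$ is a linear image of a cone described by $1+2(m+2)s$ nonnegative variables and homogeneous linear equations.

(b) $1>c_0>\dots>c_{2^s-1}=0$, $t_0=1$, $t_{j+1}\ge\Lambda t_j$ and $t_jc_j<\eta$.

(c) $(a_j,c_j)\in C_s$ for all $j<2^s$.

(d) For every multiple $J$ of $2^s$ with $0\le J<N$ and every $j<2^s$, the function

$$\phi_{J,j}(y,c)=\langle a_{J+j},U_Jy-a_{J+j}\rangle+t_j(c-c_j)$$

is nonnegative on $C_s$.

For $s=0$, take $c_0=0$, $t_0=1$, and let $C_0$ be the ray through $(a_0,0)$. All the functions in (d) vanish on it.

Suppose that step $s<k$ is complete. For a small $\kappa>0$, define

$$A(y,c)=(y,c+\kappa),\qquad B(y,c)=(T_sy,\kappa^3c),$$

$$C_{s+1}=\{Az+Bz'\mid z,z'\in\widehat\Sigma,\ \ z+\kappa z'\in C_s\}. \tag{14}$$

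The new numbers are, for $j<2^s$,

$$\tilde c_j=c_j+\kappa,\quad\tilde t_j=t_j,\qquad\tilde c_{2^s+j}=\kappa^3c_j,\quad\tilde t_{2^s+j}=\kappa^{-3}t_j.$$

Writing $z$ and $z'$ in terms of the generators of $\widehat\Sigma$ adds $2(m+2)$ nonnegative variables, which gives (a). Property (b) holds for small $\kappa$. For (c), take one of $z,z'$ equal to $(a_j,c_j)$ and the other equal to zero.

To prove (d), let $J$ be a multiple of $2^{s+1}$, let $j<2^s$ and put $J'=J+2^s$. Thus $U_{J'}=U_JT_s$. Denote the new functions by $\tilde\phi$.

First, let $\psi=\tilde\phi_{J,j}$ and $\phi=\phi_{J,j}$. Then $\psi\circ A=\phi$. For $(y,c)\in\Sigma$, condition (12) gives

$$\psi(B(y,c))=\langle a_{J+j},U_{J'}y-a_{J+j}\rangle+t_j(\kappa^3c-c_j-\kappa)\ge\eta-t_jc_j-\kappa t_j.$$

Now $\eta-t_jc_j>0$, and $\phi$ is bounded on $\Sigma$ and independent of $\kappa$. Hence $\psi\circ B\ge\kappa\phi$ on $\Sigma$ for small $\kappa$. So, for $z,z'$ as in (14),

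$$\psi(Az+Bz')\ge\phi(z+\kappa z')\ge0.$$

Second, let $\psi=\tilde\phi_{J,2^s+j}$ and $\phi=\phi_{J',j}$. Then $\psi\circ B=\phi$. For $(y,c)\in\Sigma$,

$$\psi(A(y,c))\ge\langle a_{J'+j},U_Jy-a_{J'+j}\rangle-t_jc_j+\kappa^{-2}t_j.$$

The first two terms on the right are bounded independently of $\kappa$. Hence $\psi\circ A\ge\kappa^{-1}\phi$ on $\Sigma$ for small $\kappa$, and

$$\psi(Az+Bz')\ge\kappa^{-1}\phi(z+\kappa z')\ge0.$$

Only finitely many conditions were imposed on $\kappa$, so the induction is complete. Take $P=\{(y,c)\mid(1,y,c)\in C_k\}$. Property (d) with $J=0$ is (13). □

We now turn the polyhedron into an LCP. The equations are penalized, and the auxiliary variables are scaled so that they hardly contribute to the norm.

**Theorem 4.** *Let $a_0,\dots,a_{N-1}\in\mathbb R^m_+$ be a separated doubling sequence, let $\Lambda\ge2$ and $\zeta>0$, and put $n=m+1+2(m+2)k$. There exist a symmetric positive definite matrix $M$, a point $x_*\in\mathbb R^n_+$ and numbers $\varepsilon_0,\dots,\varepsilon_{N-1}\in(0,1)$, with $\varepsilon_{j+1}\le\varepsilon_j/\Lambda$, such that the path of the LCP with $F(x)=M(x-x_*)$ satisfies*

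$$\|x(\varepsilon_j)-(a_j,0)\|<\zeta\quad\text{for all } j,\qquad\|x_*-(a_{N-1},0)\|<\zeta.$$

*Proof.* By Theorem 3, $P=\{(Y\lambda,\langle b,\lambda\rangle)\mid\lambda\in Z\}$ for some matrix $Y$ and vector $b$, where $Z=\{\lambda\ge0\mid E\lambda=f\}$. Choose a preimage $\lambda^j\in Z$ of $(a_j,c_j)$. For $\rho>0$, write the points of $\mathbb R^n$ as $x=(y,\rho\lambda)$ and define

$$Q(x)=\langle b,\lambda\rangle^2+\rho^{-2}\big(\|E\lambda-f\|^2+\|y-Y\lambda\|^2\big)+\rho^2\|\lambda-\lambda^{N-1}\|^2.$$

This is a sum of squares of affine functions. Since $c_{N-1}=0$, they have exactly one common zero, $x_*=(a_{N-1},\rho\lambda^{N-1})$. So $Q(x)=\langle x-x_*,M(x-x_*)\rangle$ with $M$ symmetric positive definite. The LCP has the unique solution $x_*$, and $x(\varepsilon)$ minimizes $Q(x)+\varepsilon\|x\|^2$ on $\mathbb R^n_+$.

For $j\le N-2$ put $\varepsilon_j=c_j/t_j$. These numbers do not depend on $\rho$, lie in $(0,1)$ and have the required ratios. By (13), for all $(y,c)\in P$,

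$$c^2+\varepsilon_j\|y\|^2\ge c_j^2+\varepsilon_j\|a_j\|^2+(c-c_j)^2+\varepsilon_j\|y-a_j\|^2. \tag{15}$$

Write $x(\varepsilon_j)=(y,\rho\lambda)$ and $c=\langle b,\lambda\rangle$, and let $\rho\to0$. Comparison with the point $(a_j,\rho\lambda^j)$ gives

$$c^2+\varepsilon_j\|y\|^2+\varepsilon_j\|\rho\lambda\|^2+\rho^{-2}\big(\|E\lambda-f\|^2+\|y-Y\lambda\|^2\big)\le c_j^2+\varepsilon_j\|a_j\|^2+O(\rho^2). \tag{16}$$

Thus $(y,c)$ is bounded and both residuals are $O(\rho)$. Hoffman's theorem [9] states that the distance from $\lambda\ge0$ to the nonempty set $Z$ is at most a constant times $\|E\lambda-f\|$. Therefore every limit point of $(y,c)$ belongs to the closed set $P$. By (15) and (16), the only possible limit point is $(a_j,c_j)$, and then (16) forces $\rho\lambda\to0$.

So $x(\varepsilon_j)\to(a_j,0)$ for $j\le N-2$, and clearly $x_*\to(a_{N-1},0)$. Fix $\rho$ so small that all these errors are less than $\zeta$. Finally, since $x(\varepsilon)\to x_*$, any sufficiently small positive number serves as $\varepsilon_{N-1}$. □

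## 4 Paths that almost fill a triangle

We first recall Pólya's construction [13], with the properties that we need. In $\mathbb R^2$, let

$$e_{-1}=(\tfrac12,\tfrac12),\qquad e_0=(1,0),\qquad e_{s+1}=2e_{s-1}.$$

The triangle $\Gamma_s$ with vertices $0,e_{s-1},e_s$ is isosceles, with a right angle at $e_{s-1}$ and hypotenuse $\|e_s\|=2^{s/2}$. Let $G_s$ be the quarter turn about $e_{s-1}$ that takes $0$ to $e_s$. It takes $e_s$ to $e_{s+1}$, so $\Gamma_{s+1}=\Gamma_s\cup G_s\Gamma_s$.

The vertices of $G_s^{-1}\Gamma_s$ are $0$, $e_{s-1}$ and $e_{s+1}-e_s$. The last one is a positive multiple of $(0,1)$ or of $(1,-1)$. Consequently,

$$\Gamma_s\subset W=\{(\alpha,\beta)\mid0\le\beta\le\alpha\},\qquad G_s^{-1}\Gamma_s\subset W^*=\{(\alpha,\beta)\mid\alpha\ge0,\ \alpha+\beta\ge0\}, \tag{17}$$

and $W^*$ is the dual cone of $W$.

Let $\sigma_j=H_j0$ be the doubling sequence generated from $\sigma_0=0$ by the $G_s$, where the isometries $H_j$ are defined as in (11). We claim that

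$$\sigma_j\in\Gamma_s,\qquad\|\sigma_j\|^2\le j,\qquad\|\sigma_j-e_s\|^2\le2^s-j\qquad(0\le j<2^s). \tag{18}$$

This is clear for $s=0$. Assume it for $s$. Because of the right angle at $e_s$, any two points of $\Gamma_{s+1}$ satisfy $\|\sigma-\sigma'\|^2\le\|\sigma-e_s\|^2+\|\sigma'-e_s\|^2$. Hence, for $j<2^s$,

$$\|\sigma_j-e_{s+1}\|^2\le(2^s-j)+2^s,\qquad\|G_s\sigma_j\|^2\le\|\sigma_j\|^2+2^s\le j+2^s.$$

Together with $\|G_s\sigma_j-e_{s+1}\|=\|\sigma_j-e_s\|$, this gives (18) for $s+1$.

The triangles $H_j\Gamma_0$, $j<2^k$, cover $\Gamma_k$ and have diameter $1$. So every point of $\Gamma_k$ is within distance $1$ of some $\sigma_j$. Moreover, since $\sigma_{2^s}=e_s$,

$$\|\sigma_{J+2^s}-\sigma_J\|=2^{s/2}\quad\text{if $J$ is a multiple of }2^{s+1}. \tag{19}$$

To obtain a separated sequence, we wrap the plane on a flat torus, where the norm is constant, and add one slowly increasing coordinate.

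**Theorem 5.** *For every odd $k\ge1$ there is an LCP in $14k+6$ variables, with symmetric positive definite matrix and $2\le R\le5/2$, that has the following properties.*

*(i) Every point of the triangle $\{(\alpha,\beta)\mid0\le\beta\le\alpha\le0.6\}$ is within distance $2\cdot2^{-k/2}$ of $([x(\varepsilon)]_1,[x(\varepsilon)]_2)$ for some $\varepsilon\in(0,1)$.*

*(ii) The path has length at least $2^{k/2}/3$. For $0<K\le1/12$, every $K$-tracing has length at least $\frac13\min\{2^{k/2},1/(12K)\}$.*

*Proof.* Let $N=2^k$ and $\omega=N^{-1/2}$. Since $k$ is odd, $\omega\Gamma_k=\{0\le\beta\le\alpha\le1/\sqrt2\}$. For $\sigma=(\alpha,\beta)$ and $\tau\in\mathbb R$, define

$$\Phi(\sigma,\tau)=(\sin\omega\alpha,\ \sin\omega\beta,\ \cos\omega\alpha,\ \cos\omega\beta,\ 1+\tau/N),$$

and put $a_j=\Phi(\sigma_j,j)\in\mathbb R^5_+$ for $j<N$.

The map $G_s$ has the form $(\alpha,\beta)\mapsto(\pm\beta,\mp\alpha)+e_s$. By the addition formulas for sine and cosine, there is an affine map $T_s$ of $\mathbb R^5$ such that

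$$T_s\Phi(\sigma,\tau)=\Phi(G_s\sigma,\tau+2^s)\quad\text{for all }\sigma,\tau.$$

It is linear and orthogonal on the first four coordinates, and a translation on the fifth. Thus $(a_j)$ is a doubling sequence.

Let us show that it is separated. The functions

$$\xi_1=y_2,\quad\xi_2=y_1-y_2,\quad\xi_3=1-y_3,\quad\xi_4=1-y_4,\quad\xi_5=\tfrac12(y_5-1)-\xi_3-\xi_4$$

are affine coordinates on $\mathbb R^5$. They are nonnegative at every $a_j$. For $\xi_5$ this follows from $1-\cos t\le t^2/2$ and (18). Let $\Delta$ be the simplex defined by $\xi\ge0$ and by an upper bound on $\xi_1+\dots+\xi_5$, large enough for $\Delta$ to contain all the $a_j$.

Let $s,J,i$ be as in (12), and put $j=i-(J-2^s)$. Then $a_i=U_Jb$, where

$$b=T_s^{-1}a_j=\Phi(\sigma',\,j-2^s),\qquad\sigma'=G_s^{-1}\sigma_j.$$

By (17) and (18), $\sigma'\in W^*$ and $\|\sigma'\|^2=\|\sigma_j-e_s\|^2\le2^s-j$. In particular $\|\omega\sigma'\|\le1$. The sine is odd and increasing on $[-1,1]$, so

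$$(b_1,b_2)\in W^*,\qquad2-b_3-b_4\le\frac{2^s-j}{2N}=\frac{1-b_5}{2}.$$

Take $y\in\Delta$. Then $(y_1,y_2)\in W$, so $b_1y_1+b_2y_2\ge0$. For $r=3,4$ we have $(1-b_r)(1-y_r)\ge0$, that is, $b_ry_r-1\ge-(1-b_r)-\xi_r$. Using $\xi_5\ge0$, we get

$$\sum_{r=1}^4b_ry_r-2\ge-\frac{1-b_5}2-\frac{y_5-1}2=-\frac{y_5-b_5}{2}.$$

Since $y_5\ge1>b_5$, it follows that

$$\langle a_i,U_Jy-a_i\rangle=\sum_{r=1}^4b_ry_r-2+\Big(1+\frac iN\Big)(y_5-b_5)\ge\frac{y_5-b_5}2>0.$$

This is (12).

Apply Theorem 4 with $m=5$, $\Lambda=2$ and $\zeta=\omega/100$. Since $4.25\le\|a_{N-1}\|^2<6$, we have $2\le R\le5/2$.

As $\sin(1/\sqrt2)>0.6$, each point of the triangle in (i) equals $(\sin\omega\alpha,\sin\omega\beta)$ for some $(\alpha,\beta)\in\Gamma_k$. It is therefore within $\omega$ of the first two coordinates of some $a_j$. This proves (i).

For (ii), let $1\le r\le k$ and $s=k-r$. There are $2^{r-1}$ multiples $J$ of $2^{s+1}$ in $[0,N)$, and the index intervals $[J,J+2^s]$ are disjoint. By (19) and the inequality $2\sin(t/2)\ge0.95\,t$ on $[0,1]$,

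$$\|a_{J+2^s}-a_J\|\ge0.95\cdot2^{-r/2}.$$

If $p$ is a $K$-tracing with $0\le K\le2^{-r/2}/8$, then (6) gives

$$\|p(\varepsilon_{J+2^s})-p(\varepsilon_J)\|\ge(0.95-0.02-0.25)\,2^{-r/2}\ge\tfrac23\,2^{-r/2}.$$

So $p$ has length at least $2^{r/2}/3$. For the path, take $r=k$. For $0<K\le1/12$, the value $r=1$ satisfies $K\le2^{-r/2}/8$; take the largest such $r\le k$. Either $r=k$, or $2^{r/2}>1/(8\sqrt2K)>1/(12K)$. □

Given $n\ge20$, choose the largest odd $k$ with $14k+6\le n$, and add variables $x_i\ge0$ with $[F(x)]_i=x_i$. Since $k\ge(n-6)/14-2$, Theorem 5 gives the lower bound in (4). The upper bound is Theorem 2.

The other estimates of Theorem 5 are also of the right order. A plane curve of length $L$ that passes within distance $\rho$ of every point of the triangle satisfies $2\rho L+\pi\rho^2\ge0.18$. So, by Theorem 2, the resolution in (i) cannot be finer than $2^{-O(n)}$ when $R$ is bounded. Also, (ii) shows that the length $O(R^2/K)$ in Theorem 1 is optimal up to a constant factor, on a single problem, for all $K$ between $2^{-k/2}/12$ and $1/12$.

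## 5 The number of pieces of an inexact tracing

Here the prescribed points are equally spaced on a line. The norm of $x(\varepsilon)$ then grows in many small steps, which occur at widely separated values of $\varepsilon$. We will see that one polynomial piece can account for an increase of little more than $K^2$ in $\|x(\varepsilon)\|^2$.

We use Markov's inequality [6]: a real polynomial $p$ of degree at most $d$ on an interval of length $L$ satisfies $\max|p'|\le(2d^2/L)\max|p|$. By applying linear functionals, the same holds for vector polynomials in any norm.

**Theorem 6.** *For all $k,d\ge1$ there is an LCP in $6k+2$ variables, with symmetric positive definite matrix and $R=1$, such that, for every $K\in(0,1]$, a $K$-tracing with $S$ pieces of degree $d$ must satisfy*

$$S\ge\frac1{K^2+9\cdot2^{-k}}.$$

*Proof.* Let $N=2^k$, $m=1$, $a_0=1/N$ and $T_sy=y+2^s/N$, so that $a_j=(j+1)/N$. The sequence is separated, with $\Delta=[1/N,1]$, because $U_Jy\ge a_J>a_i>0$ for $i<J$ and $y\in\Delta$.

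Apply Theorem 4 with $\Lambda=134\,d^4N$. Dividing $x_*$ by its norm divides the whole path by the same number, which is within $\zeta$ of $1$. So, taking $\zeta$ small, we may assume that $R=1$ and that the numbers $r_j=\|x(\varepsilon_j)\|^2$ satisfy

$$|r_j-a_j^2|\le\frac1{4N}. \tag{20}$$

Write $\|z\|_M^2=\langle z,Mz\rangle$ and define

$$\varphi(x,\varepsilon)=\frac{\|x-x_*\|_M^2}{\varepsilon}+\|x\|^2,\qquad V(\varepsilon)=\min_{x\ge0}\varphi(x,\varepsilon)=\varphi(x(\varepsilon),\varepsilon).$$

Comparison with $x_*$ gives $V\le1$. In particular, $\|x(\varepsilon_{i+1})-x_*\|_M^2\le\varepsilon_{i+1}$. Therefore,

$$r_j\le V(\varepsilon_j),\qquad V(\varepsilon_i)\le\varphi(x(\varepsilon_{i+1}),\varepsilon_i)\le r_{i+1}+1/\Lambda. \tag{21}$$

The function $\frac\varepsilon2\varphi(\cdot,\varepsilon)$ has gradient $F_\varepsilon$ and is strongly convex with modulus $\varepsilon$. By (5), for $x,y\ge0$ and any admissible pair,

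$$\frac\varepsilon2\big(\varphi(y,\varepsilon)-\varphi(x,\varepsilon)\big)\ge\langle\delta,y-x\rangle-\gamma(x,v,w)+\frac\varepsilon2\|y-x\|^2\ge-\frac{\theta^2}{2\varepsilon}.$$

So a $K$-tracing $p$ satisfies

$$\varphi(p(\varepsilon),\varepsilon)\le V(\varepsilon)+K^2\le2. \tag{22}$$

Give $\varepsilon_j$ the weight $a_j^2-a_{j-1}^2$, where $a_{-1}=0$. The weights add up to $1$, and each is at most $2/N$. It suffices to show that the interval of one piece carries weight at most $K^2+9/N$. This is clear if it contains at most two of the $\varepsilon_j$. Otherwise, let $\varepsilon_{i-1},\dots,\varepsilon_{j+1}$, with $i\le j$, be the ones that it contains.

The interval $[\varepsilon_{j+1},\varepsilon_{i-1}]$ has length at least $\varepsilon_{i-1}/2$. On it, (22) gives $\|p(\varepsilon)\|\le\sqrt2$ and $\|p(\varepsilon)-x_*\|_M\le\sqrt{2\varepsilon}$. By Markov's inequality,

$$\|p'\|\le4\sqrt2\,d^2/\varepsilon_{i-1},\qquad\|p'\|_M\le4d^2\sqrt{2/\varepsilon_{i-1}}.$$

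The first estimate gives $\|p(\varepsilon_j)-p(\varepsilon_i)\|\le4\sqrt2\,d^2/\Lambda$, and hence

$$\|p(\varepsilon_j)\|^2\le\|p(\varepsilon_i)\|^2+16d^2/\Lambda.$$

The second one gives

$$\|p(\varepsilon_j)-x_*\|_M\le\sqrt{2\varepsilon_{j+1}}+4d^2\varepsilon_j\sqrt{2/\varepsilon_{i-1}}\le5d^2\sqrt{2\varepsilon_j/\Lambda}.$$

Combining these inequalities with (21) and (22), we obtain

$$r_j\le\varphi(p(\varepsilon_j),\varepsilon_j)\le\|p(\varepsilon_i)\|^2+\frac{66d^4}\Lambda\le V(\varepsilon_i)+K^2+\frac{66d^4}\Lambda\le r_{i+1}+K^2+\frac{67d^4}{\Lambda}.$$

By (20) and the choice of $\Lambda$, $a_j^2-a_{i+1}^2\le K^2+1/N$. The weight of the piece is $a_{j+1}^2-a_{i-2}^2$, which exceeds $a_j^2-a_{i+1}^2$ by a sum of four weights. So it is at most $K^2+9/N$. □

For fixed $K\in(0,1]$ and large $k$, the bound of Theorem 6 exceeds $\lceil K^{-2}\rceil-1$. Multiplying $x_*$, $K$ and the tracing by a common factor gives any other value of $R$. Together with Theorem 1, this shows that the worst-case number of pieces is exactly $\lceil R^2/K^2\rceil$, for every fixed $d\ge1$.

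If $S=R^2/K^2$ is an integer, it is enough that $2^k\ge9S^2$. So the worst case occurs with at most $12\log_2S+28$ variables. This order cannot be reduced: by Theorem 2, a problem that needs $S$ pieces satisfies $S\le\nu+\sqrt{n\nu S}$, and hence $S\le4n\nu=16n^33^n$.

## 6 Final remarks

For monotone affine problems, the tolerance (3) changes the geometry of the homotopy. The exact path may be exponentially long, so a method that follows it with arc-length steps of size $O(R)$ may need exponentially many steps. With a fixed relative tolerance $K/R$, a bounded number of segments is enough in every dimension. Theorem 1 only asserts that these segments exist, and says nothing about the cost of computing their endpoints.

Long paths also arise from the reduction of variational inequalities to MCP's in [2, Section 2]. For the LCP of Theorem 5, write $M=A^TA$ with $A$ square, and put $b=Ax_*$. The reduction of the feasibility problem $Ax=b$, $x\ge0$ has the operator $(x,z)\mapsto(A^Tz,b-Ax)$, whose matrix is skew-symmetric. Its regularized solution satisfies $z=(Ax-b)/\varepsilon$ and $x=x(\varepsilon^2)$, so its primal part runs along the same curve.

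The matrices of Section 3 are extremely ill-conditioned, and (9) shows that a doubly exponential range of $\varepsilon$ is unavoidable for exponential length. Thus the examples exclude bounds on the relative length that are polynomial in $n$ alone. They do not exclude bounds that are polynomial in the number of digits of the data.

We have not determined the base of the exponential in (4). For LCP's, our bounds place it between $2^{1/28}$ and $2^{1/2}$.
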